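\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\prox}{prox}
\newcommand{\HH}{\mathcal{H}}

\title{A short convergence proof for inertial Douglas-Rachford\\ in generalized DC programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Dixit, Gautam and Grad for the inertial Douglas-Rachford DC algorithm in Hilbert spaces. A change of variables removes the inertia, and one elementary inequality is then applied twice, to the iterates and to their residuals. The original statement is false as printed, because it admits summable relaxation parameters. Under the assumptions used in the original proof, we obtain all of its conclusions for every nonsummable relaxation sequence, and we give a counterexample for every summable one. The same proof covers the parametrized algorithm.
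\end{abstract}

\section{Introduction}\label{sec1}

Many models in sparse recovery and classification have an objective that is a difference of convex (DC) functions. In a real Hilbert space $\HH$, the generalized DC problem reads
\begin{equation}\label{P}
\min_{x\in\HH}\{\phi(x)+g(x)-h(x)\},
\end{equation}
with $\phi$, $g$, $h$ convex and $h$ smooth. Its \emph{stationary points} form the set
\[
\Omega=\{w\in\HH:\ \nabla h(w)\in\partial\phi(w)+\partial g(w)\}.
\]

For $h=0$, such points can be found by Douglas-Rachford (DR) splitting, as shown by Lions and Mercier \cite{LM}. In 2022, Chuang, He and Zhang \cite{CHZ} adapted this method to \eqref{P}. Variants were later studied by Hu and Dong \cite{HD} and by Yao, Jolaoso, Shehu and Yao \cite{YJSY}.

Inertial steps go back to Polyak \cite{Pol}, and Alvarez and Attouch \cite{AA} brought them to monotone inclusions. Their analysis rests on a lemma about second-order difference inequalities and on Opial's lemma \cite{Op}. It was carried over to fixed point iterations with relaxation parameters bounded away from zero, see \cite{Mai,MFP}. Attouch and Cabot \cite{AC20} also allow vanishing relaxation parameters, under further conditions linking them to the inertial ones.

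In 2026, Dixit, Gautam and Grad \cite{DGG} proposed an inertial DR algorithm for \eqref{P}, with inertial parameters $\theta_n\in(0,1)$ and relaxation parameters $\kappa_n\in(0,2)$. Their main result \cite[Theorem 1]{DGG} concerns runs whose increments are square summable. It asserts that the iterates converge weakly and that both proximal sequences converge strongly to a stationary point. The proof derives a one-step estimate through a long chain of norm expansions, as in \cite[Lemma 3.2]{YJSY}. It then invokes the two lemmas just mentioned and the strong-weak closedness of subdifferential graphs.

In this paper, we give a shorter proof that calls on none of these results. We add two monotonicity inequalities, remove the inertia by a change of variables, and complete the same square twice. Of the relaxation parameters we require only $\sum_n\kappa_n=+\infty$. The condition printed in \cite{DGG} is $\sum_n\kappa_n(2-\kappa_n)<+\infty$, presumably a misprint for the divergence of this series, and with it the statement is false. Under either reading, our theorem covers every relaxation sequence for which the statement is true (Remark~\ref{scope}). The origins of the ingredients are given in Remark~\ref{credit}.

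Section~\ref{sec2} fixes the assumptions and the notation. Section~\ref{sec3} contains the proof, and Section~\ref{sec4} applies it to the parametrized algorithm of \cite{DGG}. The examples in Section~\ref{sec5} show why the printed statement has to be amended.

\section{Preliminaries}\label{sec2}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Two textbook facts from convex analysis are needed (see \cite{BC}). If $f:\HH\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous and $\beta>0$, then $\prox_{\beta f}(u)$ is the unique point $y$ with $u-y\in\beta\partial f(y)$. If $f$ is also $\rho$-\emph{strongly convex}, that is, $f-\frac\rho2\|\cdot\|^2$ is convex, then
\begin{equation}\label{sm}
\langle \xi-\xi',y-y'\rangle\ge\rho\|y-y'\|^2\qquad\text{for }\xi\in\partial f(y),\ \xi'\in\partial f(y').
\end{equation}

For $a,b,c\in\HH$ we have
\begin{equation}\label{sq}
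\|b\|^2\le\|a\|^2+2\langle c,b-a\rangle+\|b-c\|^2,
\end{equation}
since the right side exceeds the left by $\|a-c\|^2$. For nonnegative sequences with $\sum_n\varepsilon_n<+\infty$,
\begin{equation}\label{tel}
a_{n+1}\le a_n-b_n+\varepsilon_n\ \ \forall n\quad\Longrightarrow\quad \{a_n\}_n\text{ converges and }\sum_n b_n<+\infty,
\end{equation}
since the nonnegative quantity $a_n+\sum_{k\ge n}\varepsilon_k$ drops by at least $b_n$ at step $n$.

Until the end of Section~\ref{sec4}, the functions $\phi,g:\HH\to(-\infty,+\infty]$ are proper, lower semicontinuous and $\rho$-strongly convex, the function $h:\HH\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and
\begin{equation}\label{A}
L<2\rho.
\end{equation}
Here and in Section~\ref{sec3} we also assume $\Omega\ne\emptyset$. These assumptions are taken from \cite[Section 2]{DGG}.

Fix $\beta>0$ and define maps $Y,Z,R:\HH\to\HH$ by
\[
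Yu=\prox_{\beta\phi}(u),\qquad Zu=\prox_{\beta g}\bigl(2Yu-u+\beta\nabla h(Yu)\bigr),\qquad Ru=Yu-Zu.
\]
We call $R$ the \emph{residual}. The pair $(y,z)=(Yu,Zu)$ is characterized by
\begin{equation}\label{inc}
u-y\in\beta\partial\phi(y),\qquad 2y-u-z+\beta\nabla h(y)\in\beta\partial g(z).
\end{equation}
If $y=z$, adding these inclusions gives $y\in\Omega$. Conversely, given $w\in\Omega$, choose $\xi\in\partial\phi(w)$ with $\nabla h(w)-\xi\in\partial g(w)$. Then \eqref{inc} holds with $u=w+\beta\xi$ and $y=z=w$. Hence the set
\[
\Gamma_\beta=\{p\in\HH:\ Yp=Zp\in\Omega\}
\]
considered in \cite{DGG} is the zero set of $R$, and it is nonempty.

\begin{remark}\label{wlog}
In \cite[Remark 1]{DGG}, strong convexity and \eqref{A} are presented as no loss of generality, on the grounds that one may add $\frac\rho2\|\cdot\|^2$ to $\phi$ and $g$, and $\rho\|\cdot\|^2$ to $h$. This operation also replaces $L$ by $L+2\rho$, so it does not produce \eqref{A}. The condition has to hold for the functions on which the algorithm is run, see Section~\ref{ex3}.
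\end{remark}

\section{Inertial Douglas-Rachford DC algorithm}\label{sec3}

The method under study is the following.

\begin{algorithm}[IDRDC, {\cite[Algorithm 3.1]{DGG}}]\label{alg1}
Given $\beta>0$, $x_0,x_1\in\HH$, $\{\theta_n\}_n\subseteq(0,1)$ and $\{\kappa_n\}_n\subseteq(0,2)$, compute for $n\ge1$
\begin{align*}
u_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=\prox_{\beta\phi}(u_n),\\
z_n&=\prox_{\beta g}\bigl(2y_n-u_n+\beta\nabla h(y_n)\bigr),\\
x_{n+1}&=u_n+\kappa_n(z_n-y_n).
\end{align*}
\end{algorithm}

In the notation of Section~\ref{sec2},
\begin{equation}\label{it}
y_n=Yu_n,\qquad z_n=Zu_n,\qquad x_{n+1}=u_n-\kappa_nRu_n.
\end{equation}
We need a single estimate on these maps.

\begin{lemma}\label{lem}
Let $\mu=\beta(\rho-L/2)>0$. For all $u,u'\in\HH$,
\begin{equation}\label{key}
\langle Ru-Ru',u-u'\rangle\ge\|Ru-Ru'\|^2+\mu\bigl(\|Yu-Yu'\|^2+\|Zu-Zu'\|^2\bigr).
\end{equation}
In particular, $R$ is monotone and $1$-Lipschitz.
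\end{lemma}

\begin{proof}
Put $e=u-u'$, $a=Yu-Yu'$ and $b=Zu-Zu'$. By \eqref{inc}, \eqref{sm} and the Lipschitz bound on $\nabla h$,
\[
\langle e-a,a\rangle\ge\beta\rho\|a\|^2,\qquad
\langle 2a-e-b,b\rangle\ge\beta\rho\|b\|^2-\beta L\|a\|\|b\|.
\]
The left sides add up to $\langle e,a-b\rangle-\|a-b\|^2$, and the right sides to at least $\mu(\|a\|^2+\|b\|^2)$. This is \eqref{key}. The Lipschitz bound on $R$ follows by the Cauchy-Schwarz inequality.
\end{proof}

\begin{theorem}\label{main}
Let $\{x_n\}_n$, $\{u_n\}_n$, $\{y_n\}_n$, $\{z_n\}_n$ come from Algorithm~\ref{alg1}, and suppose that
\[
\bar\theta=\sup_n\theta_n<1,\qquad \sum_{n=1}^{+\infty}\kappa_n=+\infty,\qquad \sum_{n=1}^{+\infty}\|x_n-x_{n-1}\|^2<+\infty.
\]
Then there is $p\in\Gamma_\beta$ with $x_n\rightharpoonup p$ and $u_n\rightharpoonup p$. Furthermore, $y_n\to w$ and $z_n\to w$, where $w=\prox_{\beta\phi}(p)$ is a stationary point of \eqref{P}.
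\end{theorem}

\begin{proof}
\emph{Removing the inertia.} Set
\[
t_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots\le\frac{\bar\theta}{1-\bar\theta},\qquad v_n=x_n+t_n(x_n-x_{n-1}).
\]
Thus $v_n$ is the point at which the iterates would come to rest if only the inertia acted from step $n$ on. Since $(1+t_{n+1})\theta_n=t_n$ and $x_{n+1}-x_n=\theta_n(x_n-x_{n-1})-\kappa_nRu_n$,
\begin{equation}\label{v}
v_{n+1}=x_n+(1+t_{n+1})(x_{n+1}-x_n)=v_n-\lambda_nRu_n,\qquad \lambda_n=(1+t_{n+1})\kappa_n\ge\kappa_n.
\end{equation}
Each of $u_n$, $v_n$, $v_{n+1}$ differs from $x_n$ by a bounded multiple of $x_n-x_{n-1}$ or of $x_{n+1}-x_n$. So $u_n-x_n\to0$, $v_n-x_n\to0$, and $\varepsilon_n=\|v_{n+1}-u_n\|^2$ is summable.

\smallskip
\emph{The residual vanishes.} Let $p$ be any zero of $R$. By \eqref{v} and \eqref{key},
\begin{align*}
\langle u_n-p,v_{n+1}-v_n\rangle&=-\lambda_n\langle u_n-p,Ru_n\rangle\le-\kappa_n\|Ru_n\|^2,\\
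\langle Ru_n,Rv_{n+1}-Rv_n\rangle&=-\lambda_n^{-1}\langle v_{n+1}-v_n,Rv_{n+1}-Rv_n\rangle\le0.
\end{align*}
Apply \eqref{sq} to $(a,b,c)=(v_n-p,v_{n+1}-p,u_n-p)$ and to $(a,b,c)=(Rv_n,Rv_{n+1},Ru_n)$. As $R$ is $1$-Lipschitz, we get
\begin{align}
\|v_{n+1}-p\|^2&\le\|v_n-p\|^2-2\kappa_n\|Ru_n\|^2+\varepsilon_n,\label{one}\\
\|Rv_{n+1}\|^2&\le\|Rv_n\|^2+\varepsilon_n.\label{two}
\end{align}
By \eqref{tel}, both $\|v_n-p\|$ and $\|Rv_n\|$ converge, and $\sum_n\kappa_n\|Ru_n\|^2<+\infty$. Since $u_n-v_n\to0$, the sequence $\{u_n\}_n$ is bounded and $\|Ru_n\|$ converges too. Its limit is zero because $\sum_n\kappa_n=+\infty$.

\smallskip
\emph{Passing to the limit.} If $u_{n_j}\rightharpoonup p$, then $Ru_n\to0$ and \eqref{key} give
\[
\|Rp\|^2=\lim_j\|Ru_{n_j}-Rp\|^2\le\lim_j\langle Ru_{n_j}-Rp,u_{n_j}-p\rangle=0.
\]
Thus every weak cluster point of $\{u_n\}_n$, or equivalently of $\{v_n\}_n$, is a zero of $R$. For two such points $p,q$, the difference $\|v_n-p\|^2-\|v_n-q\|^2$ converges, and hence so does $\langle v_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. Therefore $u_n$ and $x_n$ converge weakly to one point $p\in\Gamma_\beta$. Finally, with $w=Yp=Zp\in\Omega$, \eqref{key} yields
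\[
\mu\bigl(\|y_n-w\|^2+\|z_n-w\|^2\bigr)\le\langle Ru_n,u_n-p\rangle\to0.\qedhere
\]
\end{proof}

\begin{remark}\label{scope}
Theorem~\ref{main} has all the conclusions of \cite[Theorem 1]{DGG}. The hypotheses compare as follows.
\begin{itemize}
\item[(i)] If $\sum_n\kappa_n(2-\kappa_n)=+\infty$, as was presumably intended, then $\sum_n\kappa_n=+\infty$ and Theorem~\ref{main} applies.
\item[(ii)] If $\sum_n\kappa_n(2-\kappa_n)<+\infty$, as printed, there are two cases. For nonsummable sequences, such as $\kappa_n=2-2^{-n}$, Theorem~\ref{main} again applies. For each summable sequence, Section~\ref{ex1} gives a counterexample.
\item[(iii)] The bound $\bar\theta<1$ is absent from the statement in \cite{DGG}, but the proof there uses it through \cite[Lemma 1]{DGG}. Section~\ref{ex2} shows that it cannot be omitted.
\end{itemize}
\end{remark}

\begin{remark}\label{credit}
For $u'\in\Gamma_\beta$, inequality \eqref{key} is equivalent to the one-step estimate in \cite[Lemma 3.2]{YJSY}, whose argument is credited there to \cite{CHZ}. Its proof above, which replaces \cite[Lemma 3 and (12)--(17)]{DGG}, follows the classical proof that the DR operator is firmly nonexpansive \cite{LM}; see \cite{DY} for three operators. The weights $1+t_n$ are those of Attouch and Cabot \cite{AC18,AC20}, and auxiliary points like $v_n$ are familiar from accelerated and heavy ball methods \cite{AC18,GFJ}. Inequality \eqref{two} is a perturbed form of the classical decrease of the residual in Krasnosel'ski\u{\i}-Mann iterations \cite[Theorem 5.15]{BC}; a related decrease is known for the extragradient method \cite{GLG}. The argument that $p=q$ is Opial's \cite{Op}.

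What we add is the observation that, in the variable $v_n$, both \eqref{one} and \eqref{two} follow from \eqref{sq} with the same summable error. No second-order recursion arises, and nothing has to link $\theta_n$ to $\kappa_n$. If $\inf_n\kappa_n>0$, then \eqref{two} can even be skipped. This lower bound is used tacitly in \cite{DGG}, where $y_n\to w$ is deduced from an estimate on $\kappa_n\|y_n-w\|^2$.
\end{remark}

Lemma~\ref{lem} also shortens the proof of \cite[Proposition 2]{DGG}, and shows that $\kappa_n$ need not stay away from $0$ and $2$ there.

\begin{proposition}\label{prop}
If $\sum_n\theta_n<+\infty$ in Algorithm~\ref{alg1}, then $\sum_n\|x_n-x_{n-1}\|^2<+\infty$.
\end{proposition}

\begin{proof}
Fix a zero $p$ of $R$ and let $w=Yp=Zp$. We have $\|Ru_n\|^2\le2(\|y_n-w\|^2+\|z_n-w\|^2)$, so \eqref{key} gives $2\langle Ru_n,u_n-p\rangle\ge(2+\mu)\|Ru_n\|^2$. As $\kappa_n<2$,
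\begin{equation}\label{step}
\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\kappa_n(2+\mu-\kappa_n)\|Ru_n\|^2\le\|u_n-p\|^2-\tfrac\mu2\|x_{n+1}-u_n\|^2.
\end{equation}
Let $M_n=\max_{0\le k\le n}\|x_k-p\|$. Then $\|u_n-x_n\|\le2\theta_nM_n$, whence $M_{n+1}\le(1+2\theta_n)M_n$ and $M=\sup_nM_n<+\infty$. Consequently $\|u_n-p\|^2\le\|x_n-p\|^2+8M^2\theta_n$. Summing \eqref{step} now shows that $\|x_{n+1}-u_n\|$ is square summable. So is $\|u_n-x_n\|\le2M\theta_n$, and the claim follows.
\end{proof}

\section{Parametrized inertial Douglas-Rachford DC algorithm}\label{sec4}

Fix $\alpha\in(1,2)$. The second method of \cite{DGG} seeks a point of
\[
\Omega_\alpha=\{w\in\HH:\ \nabla h(w)\in\partial\phi(w)+\partial g(w)+(2-\alpha)w\},
\]
which is assumed to be nonempty. In this section only, let
\[
Yu=\prox_\phi(u),\qquad Zu=\prox_g\bigl(\alpha Yu-u+\nabla h(Yu)\bigr),\qquad \mathcal Z=\{p\in\HH:\ Yp=Zp\in\Omega_\alpha\}.
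\]

\begin{algorithm}[PDRDC, {\cite[Algorithm 4.1]{DGG}}]\label{alg2}
Given $x_0,x_1\in\HH$ and $\{\theta_n\}_n\subseteq(0,1)$, compute for $n\ge1$
\[
u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=Yu_n,\qquad z_n=Zu_n,\qquad x_{n+1}=u_n+z_n-y_n.
\]
\end{algorithm}

The next statement is \cite[Theorem 3]{DGG}, with the bound on $\theta_n$ made explicit.

\begin{theorem}\label{par}
In Algorithm~\ref{alg2}, suppose that $\sup_n\theta_n<1$ and $\sum_n\|x_n-x_{n-1}\|^2<+\infty$. Then $x_n$ and $u_n$ converge weakly to a point $p\in\mathcal Z$, while $y_n$ and $z_n$ converge strongly to $\prox_\phi(p)\in\Omega_\alpha$.
\end{theorem}

\begin{proof}
Put $R=\frac\alpha2(Y-Z)$, so that \eqref{it} holds with $\kappa_n=2/\alpha\in(1,2)$. The characterization \eqref{inc} holds with $\beta=1$ and with $\alpha y$ in place of $2y$. As in Section~\ref{sec2}, it shows that $\mathcal Z$ is the zero set of $R$ and is nonempty. With $e,a,b$ as in the proof of Lemma~\ref{lem}, we now have
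\[
\langle e-a,a\rangle\ge\rho\|a\|^2,\qquad \langle\alpha a-e-b,b\rangle\ge\rho\|b\|^2-L\|a\|\|b\|.
\]
Adding these and using $\|a\|^2+\|b\|^2-\alpha\langle a,b\rangle\ge\frac\alpha2\|a-b\|^2$, we obtain
\[
\langle e,a-b\rangle\ge\tfrac\alpha2\|a-b\|^2+(\rho-L/2)\bigl(\|a\|^2+\|b\|^2\bigr).
\]
Multiplied by $\alpha/2$, this is \eqref{key} with $\mu=\frac\alpha2(\rho-L/2)$. The proof of Theorem~\ref{main} uses only \eqref{it}, \eqref{key} and the description of the zeros of $R$, so it applies unchanged.
\end{proof}

With this $R$, the proof of Proposition~\ref{prop} also applies unchanged. Both hypotheses of Theorem~\ref{par} therefore hold whenever $\sum_n\theta_n<+\infty$.

\section{Counterexamples}\label{sec5}

In each example below, $\HH=\mathbb R$, $\Omega=\{0\}$, and the increments $d_n=x_n-x_{n-1}$ of Algorithm~\ref{alg1} are square summable, yet the conclusion of Theorem~\ref{main} fails.

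\subsection{Example 1: summable relaxation parameters}\label{ex1}

Take any parameter sequences with $\bar\theta<1$ and $K=\sum_n\kappa_n<+\infty$. Choose $c\in(0,1/2)$ with $cK\le(1-\bar\theta)/2$, and let
\[
\phi(x)=g(x)=\tfrac12x^2,\qquad h(x)=(1-2c)x^2,\qquad\beta=1,\qquad x_0=x_1=1.
\]
Then $L=2-4c<2=2\rho$, $Ru=cu$ and $\Gamma_\beta=\{0\}$. With $v_n$ as in the proof of Theorem~\ref{main}, we claim that
\[
\tfrac12\le v_n\le u_n\le x_n\le x_{n-1}\le1\qquad\forall n\ge1.
\]
This is clear for $n=1$. If it holds up to $n$, then $x_{n+1}\le u_n\le x_n$, and $t_{n+1}\ge\theta_{n+1}$ gives $v_{n+1}\le u_{n+1}\le x_{n+1}$. Moreover, by \eqref{v},
\[
v_{n+1}=1-c\sum_{k=1}^n\lambda_ku_k\ge1-\frac{cK}{1-\bar\theta}\ge\frac12.
\]
This proves the claim. Hence $\sum_n|d_n|\le1/2$, the limit of $x_n$ lies outside $\Gamma_\beta$, and $y_n-z_n\ge c/2$ for all $n$. Since $\sum_n\kappa_n(2-\kappa_n)\le2K$, this contradicts \cite[Theorem 1]{DGG} as printed.

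\subsection{Example 2: inertial parameters tending to one}\label{ex2}

Let $h=0$, and let $\phi=g$ be the indicator function of $\{0\}$, which is $\rho$-strongly convex for every $\rho>0$. Then $y_n=z_n=0$, so $d_{n+1}=\theta_nd_n$ for any choice of $\kappa_n$. With $\theta_n=n/(n+1)$, $x_0=0$ and $x_1=1$, we get $d_n=1/n$ and $x_n\to+\infty$. Algorithm~\ref{alg2} produces the same sequence.

\subsection{Example 3: strong convexity obtained by adding quadratics}\label{ex3}

Let $f(x)=1/(1+x^2)$, so that $|f''|\le2$. For any $\sigma\ge1$, the functions
\[
\phi(x)=g(x)=\tfrac\sigma2x^2,\qquad h(x)=\sigma x^2-f(x)
\]
are convex, $h'$ is Lipschitz, and $\phi+g-h=f$. The operation in Remark~\ref{wlog} merely increases $\sigma$. For $\beta=1/\sigma$ we have $-Ru=s(u)$, where $s(u)=-f'(u/2)/(2\sigma)$ is positive, decreasing and integrable on $[2,+\infty)$.

Take $x_0=x_1=2$, $\theta_n=1/2$ and any $\kappa_n\in[1,2)$, so that $\sum_n\kappa_n(2-\kappa_n)$ may be finite or infinite. By induction, $2\le x_n\le u_n\le x_{n+1}$, and so
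\[
u_{n+1}-u_n\ge s(u_n)\ge s(u_{n+1}).
\]
A finite limit of $u_n$ would be a zero of $s$ in $[2,+\infty)$, so $u_n$ and $x_n$ tend to $+\infty$. On the other hand,
\[
\sum_ns(u_{n+1})^2\le\sum_ns(u_{n+1})(u_{n+1}-u_n)\le\int_2^{+\infty}s(u)\,du<+\infty.
\]
From $0\le d_{n+1}\le\frac12d_n+2s(u_n)$ we get $d_{n+1}^2\le\frac12d_n^2+8s(u_n)^2$, and therefore $\sum_nd_n^2<+\infty$.

\end{document}
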